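# How Long Does a Policy-Aware Model Last? Worst-Case Limits for Log-Linear Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy-Aware Model Learning (PAML) fits a model to the policy gradient at the current policy. We ask how far the policy can then move before the model must be replaced. We consider finite MDPs with effective horizon $H$, log-linear policies with features of norm at most $B$, and gradient errors of at most $\varepsilon BH^{3/2}$. In the worst case, staying accurate on a parameter ball of radius $r$ takes

$$\exp\Big(\big(\tfrac12+o(1)\big)\,rB\sqrt{H\ln(1/\varepsilon)}\Big)$$

episodes. It takes a model of equally many bits when the gradient is computed entirely in the model. The constant $\frac12$ is exact as $rB$, $\varepsilon$ and $1/H$ tend to zero, provided that the dimension may grow polynomially and the exponential dominates polynomial factors. The lower bound on model size persists when the planner has the true critic. We also bound the number of refits needed to reach an $\varepsilon$-stationary policy in a convex parameter set. With $n$ episodes per refit, it is of order $1/(\varepsilon\ln n)$, up to a factor $\sqrt{\ln(1/\varepsilon)}$ and an additive constant, when $n$ is at least polynomially large and $H\gtrsim\ln n$.

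## 1 Introduction

A model-based reinforcement learning agent alternates between fitting a model and improving its policy inside that model. Abachi, Ghavamzadeh and Farahmand (2020) observed that a policy gradient (PG) planner uses the model only to compute gradients. Their method, PAML, therefore fits the model to the gradient at the current policy. This can be far cheaper than predicting the environment, since only $d$ numbers have to be matched.

The price is that the model expires as the policy moves. Proposition 7 of Abachi et al. shows that, for log-linear policies, the error grows at most linearly with the change in the parameter. At our tolerance, this certifies a radius of order $\varepsilon/(B|\mathcal A|^2H^{3/2})$. We ask how much further a larger model, a different loss or better data can take us.

Write $T=H\ln(1/\varepsilon)$. In the regime described in the abstract, the radius that can be guaranteed with $b$ bits or $b$ episodes is

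$$r=(2+o(1))\,\frac{\ln b}{B\sqrt T}.$$

Doubling the radius thus means squaring the budget. We prove three theorems.

- **An upper bound** (Theorem 2). It uses one behaviour policy, which runs online gradient ascent on the likelihood of its own actions. Its bound on model size concerns gradients computed entirely in the model.
- **A matching lower bound** (Theorem 4). It holds for deterministic MDPs with two actions in dimension $O(T^3)$. It covers every model class, every loss, and all three model-based gradients proposed by Abachi et al.
- **Bounds on the number of refits** (Theorem 6). The dependence on the accuracy improves from the $1/\varepsilon^2$ of refitting after each gradient step to essentially $1/\varepsilon$. For constrained problems and polynomial batches, no method improves on this by more than logarithmic factors.

The closest earlier work is that of Peshkin and Mukherjee (2001). They related the simultaneous evaluation of many policies to prediction under logarithmic loss. For parametric classes, this replaces the exponential dependence on the horizon in Kearns et al. (1999) by an exponential dependence on the dimension. Their idea, combined with the regret bound of Zinkevich (2003), already gives a sample bound of the form $\exp(O(rB\sqrt T))$. We do not claim that order of the upper bound as new. The regret argument loses a factor of two in the exponent, which we remove. The main difficulty is then to construct an MDP that attains the improved exponent.

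Data from the current policy can also be reused through importance sampling (Metelli et al., 2018), at a cost exponential in the KL divergence (Chatterjee and Diaconis, 2018). The exponent is then quadratic in $rB\sqrt T$. Lower bounds for policy search are known for linear threshold policies (Du et al., 2020) and for general deterministic classes (Jia et al., 2023). Those results do not apply to a small ball of stochastic policies, whose members act almost identically in every state.

The saving in capacity from decision-aware models is studied by Grimm et al. (2020) and, through rate-distortion theory, by Arumugam and Van Roy (2022). Dann et al. (2026) study a minimax objective for policy-aware simulators. We are not aware of an earlier matching trade-off between the size of such a model and its radius of validity.

## 2 Background on Policy-Aware Model Learning

We consider a finite MDP with states $\mathcal X$, actions $\mathcal A$, reward $R(x,a)\in[-1,1]$, initial distribution $\rho$, transition kernel $\mathcal P^*$ and discount factor $\gamma$. We assume $H=1/(1-\gamma)\ge2$. The policies are

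$$\pi_\theta(a|x)\propto\exp\big(\phi(a|x)^\top\theta\big),\qquad \theta\in\mathbb R^d,\quad \|\phi(a|x)\|\le B.$$

Vector norms are Euclidean. Everything except $\mathcal P^*$ is known, and we call the known part the *task*. We write $J(\theta)$ for the expected discounted return, and $\mathbb P_\theta,\mathbb E_\theta$ for probability and expectation under $\pi_\theta$ and $\mathcal P^*$.

For two kernels, let

$$\nabla J(\theta;\mathcal P_1,\mathcal P_2)=\sum_{t\ge0}\gamma^t\,\mathbb E_{\pi_\theta,\mathcal P_1}\Big[\sum_a\nabla\pi_\theta(a|X_t)\,Q^{\pi_\theta}_{\mathcal P_2}(X_t,a)\Big].$$

The true gradient is $\nabla J(\theta)=\nabla J(\theta;\mathcal P^*,\mathcal P^*)$. Abachi et al. propose three ways to approximate it with a model $\hat{\mathcal P}$:

$$\text{(a) }\nabla J(\theta;\hat{\mathcal P},\mathcal P^*),\qquad \text{(b) }\nabla J(\theta;\mathcal P^*,\hat{\mathcal P}),\qquad \text{(c) }\nabla J(\theta;\hat{\mathcal P},\hat{\mathcal P}).$$

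Their analysis concerns (a), which uses the true critic. Only (c) can be computed from the model alone.

We recall some standard facts. The score $u_\theta(x,a)=\nabla\ln\pi_\theta(a|x)$ is the centred feature vector. Under $\pi_\theta(\cdot|x)$ it has mean zero, and

$$\|u_\theta\|\le2B,\qquad \mathbb E\|u_\theta\|^2\le B^2,\qquad \|\nabla u_\theta\|_{\rm op}\le B^2,\qquad \frac{\pi_\theta(a|x)}{\pi_{\theta'}(a|x)}\le e^{2B\|\theta-\theta'\|}.\tag{1}$$

Let $R_t=R(X_t,A_t)$ and $U_t=\sum_{j\le t}u_\theta(X_j,A_j)$. Then $U_t$ is a martingale with $\mathbb E_\theta\|U_t\|^2\le(t+1)B^2$, and

$$\nabla J=\sum_t\gamma^t\,\mathbb E_\theta[R_tU_t],\qquad \nabla^2J=\sum_t\gamma^t\,\mathbb E_\theta\big[R_t(U_tU_t^\top+\nabla U_t)\big].$$

Summing these bounds, with Jensen's inequality for the first series, gives

$$\sum_{t\ge m}\gamma^t\big\|\mathbb E_\theta[R_tU_t]\big\|\le B\gamma^mH\sqrt{m+H},\qquad \|\nabla^2J\|_{\rm op}\le2B^2H^2.\tag{2}$$

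In particular, $\|\nabla J\|\le G:=BH^{3/2}$ (see also Yuan et al., 2022). We measure errors relative to $G$.

**Definition 1 (Validity).** A vector field $g$ is *$(\varepsilon,r)$-valid at $\theta_0$* if $\|g(\theta)-\nabla J(\theta)\|\le\varepsilon G$ whenever $\|\theta-\theta_0\|\le r$.

The *size* of a class $\mathcal M$ of kernels is $\log_2|\mathcal M|$ bits. The class may depend on the task and on $\theta_0,\varepsilon,r$, but not on $\mathcal P^*$. An *episode* is a finite trajectory from $\rho$ under any history-dependent policy. Throughout, $T=H\ln(1/\varepsilon)$.

At $r=0$, a net of the attainable gradients shows that $O(d\ln(2/\varepsilon))$ bits suffice for (c), however large the MDP is. We study how fast this saving disappears as $r$ grows.

## 3 Learning a Model for a Ball of Policies

Fix the ball $\mathcal B=\{\theta:\|\theta-\theta_0\|\le r\}$ and an episode length $m$. The behaviour policy starts every episode with $w_0=\theta_0$ and follows

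$$A_t\sim\pi_{w_t}(\cdot|X_t),\qquad w_{t+1}=\mathrm{Proj}_{\mathcal B}\big[w_t+\eta\,u_{w_t}(X_t,A_t)\big],\qquad \eta=\frac r{B\sqrt m}.\tag{3}$$

It ignores rewards and reinforces whichever action it has just sampled. Since $w_t$ is a function of the history, it is also defined on trajectories generated by other policies.

For $\theta\in\mathcal B$, define the likelihood ratio and the truncated REINFORCE statistic

$$W_\theta=\prod_{t<m}\frac{\pi_\theta(A_t|X_t)}{\pi_{w_t}(A_t|X_t)},\qquad Y_\theta=\sum_{t<m}\gamma^tR_tU_t.$$

From $n$ independent episodes we form a truncated importance sampling estimate (Ionides, 2008), with a level $M$ to be specified:

$$\hat g(\theta)=\frac1n\sum_{i=1}^n\min\{W_\theta^{(i)},M\}\,Y_\theta^{(i)}.\tag{4}$$

The corresponding PAML loss of a model is the largest distance on $\mathcal B$ between its gradient and $\hat g$. If $\hat g$ is $(\varepsilon/2,r)$-valid, the triangle inequality shows that a minimizer over any class has uniform error within $\varepsilon G$ of the best in that class. We make no claim about the cost of this minimization.

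## 4 Theoretical Analysis of Model Expiry

Section 4.1 analyzes the procedure above. Sections 4.2 and 4.3 show that its exponent is optimal. Section 4.4 counts the refits in a complete run.

### 4.1 Upper Bound

We first show that the behaviour policy covers every policy in the ball.

**Lemma 1.** *Let $\theta\in\mathcal B$ and $\Lambda=rB\sqrt m$. On every trajectory, $\ln W_\theta\le5\Lambda/2$. If $rB\le1$, $\lambda\in(0,1]$ and $0<p\le e^{-2}$, then with $\mathbb P_\theta$-probability at least $1-2p$,*

$$\ln W_\theta\le(1+\lambda)e^{12rB}\,\frac\Lambda2+\frac2\lambda\ln\frac1p.\tag{5}$$

*Proof.* Let $\Delta_t=\theta-w_t$ and $g_t=u_{w_t}(X_t,A_t)$. Note that $\|\Delta_t\|\le2r$. Define

$$f_t(\xi)=\ln\sum_a\exp\big(\phi(a|X_t)^\top(w_t+\xi\Delta_t)\big),\qquad D_t=f_t(1)-f_t(0)-f_t'(0)\ge0.$$

The $t$-th term of $\ln W_\theta$ is $L_t=\langle\Delta_t,g_t\rangle-D_t$. Projection is non-expansive, so $\|\Delta_{t+1}\|^2\le\|\Delta_t-\eta g_t\|^2$. Summing over $t$, as in Zinkevich (2003), gives

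$$\ln W_\theta+\sum_tD_t\le E:=\frac\Lambda2+\frac\eta2\sum_t\|g_t\|^2.\tag{6}$$

The first claim follows from $\|g_t\|\le2B$.

For the second claim, we show that $\sum_tD_t$ is typically almost as large as $\ln W_\theta$. The derivative $f_t''(\xi)$ is the variance of $\phi^\top\Delta_t$ under $\pi_{w_t+\xi\Delta_t}$. Let $v_t$ be its maximum over $\xi\in[0,2]$. By (1) and the identity $\mathrm{Var}(Y)=\min_b\mathbb E(Y-b)^2$, its minimum on that interval is at least $e^{-8rB}v_t$. Hence $D_t\ge e^{-8rB}v_t/2$. Taylor expansion at $\xi=1$ now gives

$$\ln\mathbb E_\theta[e^{\lambda L_t}\mid\text{past},X_t]=f_t(1+\lambda)-f_t(1)+\lambda\big(f_t(0)-f_t(1)\big)\le\frac{\lambda(1+\lambda)}2v_t\le\lambda\kappa D_t,$$

where $\kappa=(1+\lambda)e^{8rB}$. Thus $\exp(\lambda\sum_t(L_t-\kappa D_t))$ has mean at most one. By Markov's inequality, with probability at least $1-p$,

$$\ln W_\theta\le\kappa\sum_tD_t+\frac1\lambda\ln\frac1p.$$

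Eliminating $\sum_tD_t$ with (6), we obtain

$$\ln W_\theta\le\frac\kappa{1+\kappa}E+\frac1{2\lambda}\ln\frac1p.$$

By (1), $\|g_t\|^2$ lies in $[0,4B^2]$ and has conditional mean at most $e^{4rB}B^2$ under $\mathbb P_\theta$. The Azuma–Hoeffding inequality shows that, with probability at least $1-p$,

$$E\le e^{4rB}\Lambda+rB\sqrt{2\ln(1/p)}\le e^{4rB}\Lambda+\ln(1/p).$$

Since $\kappa/(1+\kappa)\le\min\{\kappa/2,1\}$, inequality (5) follows. ∎

**Theorem 2.** *For every $\delta\in(0,1/2)$ there are $c,C>0$ such that the following holds for every task and every $\theta_0$, whenever $\varepsilon\le c$ and $rB\le c$. Let*

$$N_+=(dH/\varepsilon)^C\exp\big((\tfrac12+\delta)\,rB\sqrt T\big).$$

1. *There are $m$ and $M$ such that, for every $\mathcal P^*$, $p\in(0,1/2]$ and $n\ge N_+\ln(1/p)$, the estimate (4) is $(\varepsilon/2,r)$-valid with probability at least $1-p$.*
2. *There is a model class of size at most $N_+\ln(|\mathcal X||\mathcal A|)$ that contains, for every $\mathcal P^*$, a model whose gradient (c) is $(\varepsilon,r)$-valid.*

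*Without the condition on $rB$, both statements hold with $5$ in place of $\frac12+\delta$ and with absolute constants $c,C$.*

*Proof.* Set $\lambda=\delta/4$, $m=\lceil(1+\lambda)T\rceil$ and $p_0=\varepsilon/(32\sqrt H)$. Let $\ln M$ be the right-hand side of (5) at $p=p_0$. For small $c$ we have $m\le(1+2\lambda)T$ and

$$M\le p_0^{-2/\lambda}\exp\big((\tfrac12+\delta)rB\sqrt T\big).$$

We first bound the bias. By (2), stopping at time $m$ changes the gradient by at most $G\varepsilon^{1+\lambda}\sqrt{1+2\ln(1/\varepsilon)}$, which is at most $\varepsilon G/8$ for small $c$. Next, $\|Y_\theta\|\le2BH^2$ and

$$\mathbb E\,\hat g(\theta)=\mathbb E_\theta\big[\min\{1,M/W_\theta\}\,Y_\theta\big].$$

By Lemma 1, truncating the weights adds a bias of at most $2BH^2\cdot2p_0=\varepsilon G/8$.

We now bound the deviation from the mean. Fix $\theta$ and a unit vector. The projection of a summand of (4) on that vector is bounded by $2BH^2M$. Its second moment is at most $4B^2H^4M$, because $W_\theta$ has mean one under the behaviour policy. By Bernstein's inequality, the projected deviation exceeds $\varepsilon G/16$ with probability at most $2\exp(-n\varepsilon^2/(3000HM))$.

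By (1), $\min\{W_\theta,M\}$ is $2BmM$-Lipschitz in $\theta$ and $Y_\theta$ is $B^2H^2$-Lipschitz. Each summand is therefore $5mMB^2H^2$-Lipschitz. Take a union bound over a $\frac12$-net of the unit sphere and an $\varepsilon/(80mMB\sqrt H)$-net of $\mathcal B$. With probability at least $1-p$, the deviation has norm at most $\varepsilon G/8$ on the net, and hence at most $\varepsilon G/4$ on $\mathcal B$, provided that

$$n\ge\frac{3000HM}{\varepsilon^2}\Big[d\ln\Big(5+\frac{800\,rB\,mM\sqrt H}\varepsilon\Big)+\ln\frac2p\Big].\tag{7}$$

The first logarithm is at most polynomial in $H/\varepsilon$. This proves the first statement.

For the second statement, take $p=1/2$ and the smallest $n$ satisfying (7). There are at most $(|\mathcal X||\mathcal A|)^{nm}$ datasets. For each of them, add to $\mathcal M$ one kernel whose gradient (c) is within $\varepsilon G/2$ of $\hat g$ on $\mathcal B$, if such a kernel exists. Every $\mathcal P^*$ has this property for at least one dataset. The kernel chosen for that dataset is $(\varepsilon,r)$-valid for $\mathcal P^*$. Increasing $C$ absorbs the factor $m$.

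For arbitrary $r$, take $\lambda=1/8$ and $M=\exp(\frac52rB\sqrt m)\le\exp(4rB\sqrt T)$. By Lemma 1, no weight is truncated. The first logarithm in (7) is $O(\ln(H/\varepsilon)+rB\sqrt T)$, and the same proof applies. ∎

### 4.2 Reading a Policy from One Episode

To match Theorem 2, we need an environment that can tell $\exp((\frac12-\delta)r\sqrt m)$ policies apart by watching $m$ actions. We take $B=1$, actions $\pm1$ and features $\phi(\pm1|x)=\pm\psi(x)$. The mean action at $x$ is then $\tanh\langle\psi(x),\theta\rangle$.

The environment will refine an estimate of a hidden point $z$, magnifying the remaining error at each stage. This is the idea behind the feedback code of Schalkwijk and Kailath (1966). Their transmitter increases its gain as the error shrinks, whereas here $\theta$ is fixed and $\psi$ is bounded. We obtain the gain by encoding $z$ in Fourier features (Rahimi and Recht, 2007) with log-uniformly distributed scales. The environment can then tune its feature vector to the scale of the current error.

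**Lemma 3.** *For every $\delta\in(0,1/2)$ there is $c>0$ such that the following holds whenever $r\le c$ and $r\sqrt m\ge1/c$. In dimension $O(m^3)$, there exist*

- *parameters $\theta_1,\dots,\theta_N$ of norm at most $r$, with $\ln N\ge(\frac12-\delta)r\sqrt m$;*
- *vectors $\psi(h)$ of norm at most one, indexed by the sign strings $h$ of length less than $m$;*
- *a map $\mathrm{dec}:\{\pm1\}^m\to\{1,\dots,N\}$,*

*with the following property. For every $i$, if each sign $A_t$ has conditional mean $\tanh\langle\psi(A_0,\dots,A_{t-1}),\theta_i\rangle$, then $\mathrm{dec}(A_0,\dots,A_{m-1})=i$ with probability at least $0.9$.*

*Proof.* **Constants.** For $\beta\in(0,1/8]$ and an integer $S$, put $\alpha=\beta-4\beta^2$ and $Z=\alpha S+\ln(32/\beta^2)$. As $S\to\infty$,

$$\frac{\alpha S/2-\ln2}{\sqrt{(1+\beta)\beta SZ}}\longrightarrow\frac12\sqrt{\frac{1-4\beta}{1+\beta}}.\tag{8}$$

Fix $\beta$ and then $S$, depending only on $\delta$, so that the left-hand side exceeds $(1-\delta)/2$. Define

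$$k=\Big\lfloor\frac{r\sqrt m}{\sqrt{(1+\beta)\beta SZ}}\Big\rfloor,\qquad L=\Big\lceil\frac{\beta kZ}{r^2}\Big\rceil.$$

By decreasing $c$, we make $k$ as large as needed and ensure that $r^2\le\beta$ and $L\le(1+\beta)\beta kZ/r^2$. In particular, $SkL\le m$.

**Encoding.** Let $\omega$ be a standard Gaussian vector in $\mathbb R^k$. Let $\tau$ be independent of $\omega$, with density $1/(Z\tau)$ on

$$[\tau_-,\tau_+]=[\beta/8,\ 4e^{\alpha S}/\beta].$$

We work in the space of square-integrable complex functions of $(\tau,\omega)$, with the real inner product $\langle f,g\rangle=\mathrm{Re}\,\mathbb E[f\bar g]$. For $z,\hat z\in\mathbb R^k$, $v>0$ and $l\le k$, define

$$\vartheta(z)=r\,e^{\mathrm i\sqrt{2\tau}\,\omega^\top z},\qquad \psi_{\hat z,v,l}=\sqrt{2\tau vZ}\,e^{-\tau v}\;\mathrm i\,\omega_l\,e^{\mathrm i\sqrt{2\tau}\,\omega^\top\hat z}.$$

Then $\|\vartheta(z)\|=r$ and $\|\psi_{\hat z,v,l}\|^2=\int_{\tau_-}^{\tau_+}2ve^{-2\tau v}\,d\tau\le1$.

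Let $y=(z-\hat z)/\sqrt v$. The Gaussian identity $\mathbb E[\omega_l\sin(\omega^\top b)]=b_le^{-\|b\|^2/2}$ gives

$$\langle\psi_{\hat z,v,l},\vartheta(z)\rangle=\frac{2rv\,y_l}{\sqrt Z}\int_{\tau_-}^{\tau_+}e^{-\tau v(1+\|y\|^2)}\,d\tau=\frac r{\sqrt Z}\cdot\frac{2\chi\,y_l}{1+\|y\|^2},\tag{9}$$

where $\chi=e^{-\tau_-v(1+\|y\|^2)}-e^{-\tau_+v(1+\|y\|^2)}$. If $\|y\|\le1$ and $e^{-\alpha S}\le v\le1$, then

$$1\ge\chi\ge1-\beta/4-e^{-4/\beta}\ge1-\beta/2.$$

The signal (9) therefore has nearly the same strength at every scale $v$ in this range.

**Refinement.** Suppose that the parameter is $\vartheta(z)$ with $\|z\|\le1$. Start from $\hat z_0=0$ and put $v_j=e^{-\alpha j}$. In stage $j=0,\dots,S-1$, present the feature $\psi_{\hat z_j,v_j,l}$ for $L$ steps, for each $l=1,\dots,k$. Let $\bar A\in\mathbb R^k$ collect the $k$ average actions, and set

$$\hat z_{j+1}=\hat z_j+\sqrt{v_j}\,\frac{\beta\sqrt Z}r\,\bar A.$$

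Use the zero feature for any remaining steps. Every feature is a function of the past actions, so this defines $\psi(h)$.

We show that $\|z-\hat z_j\|^2\le v_j$ for all $j$ with high probability. This holds at $j=0$. Condition on the history before stage $j$, and suppose that $y=(z-\hat z_j)/\sqrt{v_j}$ has norm at most one. The quantity (9) has absolute value at most $r$, so applying $\tanh$ multiplies it by a factor in $[1-r^2/3,1]\subset[1-\beta/2,1]$. Therefore

$$\frac{z-\hat z_{j+1}}{\sqrt{v_j}}=\bar y-\nu,\qquad \bar y_l=\Big(1-\frac{2\beta\chi_l}{1+\|y\|^2}\Big)y_l,\qquad \nu=\frac{\beta\sqrt Z}r(\bar A-\mathbb E\bar A),$$

for some $\chi_l\in[1-\beta,1]$. It follows that $\|\bar y\|^2\le(1-\beta+\beta^2)^2\le1-2\beta+3\beta^2$.

The coordinates of $\nu$ are independent and centred. An average of $L$ independent signs has variance at most $1/L$ and fourth central moment at most $7/L^2$. Hence $\mathbb E\nu_l^2\le\beta/k$ and $\mathbb E\nu_l^4\le7\beta^2/k^2$. Consequently,

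$$\mathbb E\|\bar y-\nu\|^2\le1-\beta+3\beta^2,\qquad \mathrm{Var}\|\bar y-\nu\|^2\le2\,\mathrm{Var}\|\nu\|^2+8\,\mathrm{Var}\langle\bar y,\nu\rangle\le\frac{10\beta}k.$$

By Chebyshev's inequality, $\|\bar y-\nu\|^2\le1-\beta+4\beta^2\le e^{-\alpha}$ except with probability $10/(\beta^3k)$. This is the inductive step. For large $k$, a union bound over the $S$ stages gives $\|z-\hat z_S\|\le e^{-\alpha S/2}$ with probability at least $0.95$.

**Decoding.** Let $z_1,\dots,z_N$ be a maximal subset of the unit ball with pairwise distances greater than $2e^{-\alpha S/2}$. Set $\theta_i=\vartheta(z_i)$, and let $\mathrm{dec}$ return the index of a point nearest to $\hat z_S$. It is correct with probability at least $0.95$. Comparing volumes gives $N\ge(e^{\alpha S/2}/2)^k$. By the choice made after (8), for small $c$,

$$\ln N\ge\tfrac12(1-\delta)\,r\sqrt m-\alpha S/2\ge(\tfrac12-\delta)\,r\sqrt m.$$

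**Dimension.** The map $\mathrm{dec}$ is onto, so $N\le2^m$. Apply the Johnson–Lindenstrauss lemma, with accuracy $\zeta=1/(20m)$, to the at most $2^{m+1}$ vectors $\psi(h)$ and $\theta_i/r$. Divide the images by $\sqrt{1+\zeta}$. They now lie in the unit ball in dimension $O(m^3)$, and their inner products have changed by at most $2\zeta$. Each action probability changes by at most $\zeta$, so the law of the string changes by at most $m\zeta=0.05$ in total variation. ∎

### 4.3 Lower Bound

We now hide one independent bit behind each policy of Lemma 3.

**Theorem 4.** *For every $\delta\in(0,1/2)$ there is $c>0$ such that the following holds whenever $\varepsilon,\ rB,\ 1/H\le c$ and $rB\sqrt T\ge1/c$. There is a task with two actions, $d=O(T^3)$ and $\ln|\mathcal X|=O(T)$, and a family of $2^N$ deterministic kernels with*

$$N\ge\exp\big((\tfrac12-\delta)\,rB\sqrt T\big),$$

*which has the following properties at $\theta_0=0$.*

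1. *For each of the gradients (a), (b) and (c), no model is $(\varepsilon,r)$-valid for two different kernels of the family. A class containing a valid model for every kernel therefore has size at least $N$.*
2. *Every learner that uses fewer than $N$ episodes, even adaptively, fails to return an $(\varepsilon,r)$-valid field with probability at least $1/2$ on some kernel of the family.*

*Proof.* By rescaling $\phi$ and $\theta$, we may assume $B=1$. Let $m=\lfloor(1-\delta/2)T\rfloor$, which is at least $(1-\delta)T$ for small $c$. Apply Lemma 3 with $\delta/2$. Then

$$\ln N\ge\tfrac12(1-\delta)^{3/2}r\sqrt T\ge(\tfrac12-\delta)r\sqrt T.$$

Add two coordinates $e_1,e_2$ in which every $\theta_i$ is zero, and put $\ell=\lceil H\rceil$.

For $s\in\{\pm1\}^N$, the kernel $\mathcal P_s$ records the actions in the state and goes through four phases.

- For $m$ steps, it presents the features $\psi(h)$ of Lemma 3. Let $I$ be the decoded index.
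- For $\ell$ steps, it presents $e_1$. Let $V_1$ be the sum of these actions. The last transition of this phase appends $\sigma=s_I$ to the state.
- For $\ell$ steps, it presents $e_2$. Let $V_2$ be the sum of these actions.
- The state is then absorbing, with zero features and reward $\sigma(\operatorname{sgn}V_1+\operatorname{sgn}V_2)/2$.

All earlier rewards are zero. The state space contains both values of $\sigma$ for each history, so the task does not depend on $s$. The kernels differ only in the transitions that append $\sigma$.

Under every $\pi_\theta$, the variables $\sigma,V_1,V_2$ are independent. At $\theta_i$, the derivative of $\mathbb E\operatorname{sgn}V_j$ along $e_j$ is $\mathbb E|V_j|$. By Hölder's inequality, this is at least $(\mathbb EV_j^2)^{3/2}/(\mathbb EV_j^4)^{1/2}\ge\sqrt{\ell/3}$. Lemma 3 gives $s_i\,\mathbb E_{\theta_i}\sigma\ge0.8$. Since $\gamma^{2\ell}\ge1/64$, we have for $j=1,2$ that

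$$s_i\,\langle e_j,\nabla J(\theta_i)\rangle\ge0.4\,\gamma^{m+2\ell}H\sqrt{\ell/3}\ge\frac{\gamma^m}{300}\,G>\varepsilon G.\tag{10}$$

The last step uses $\gamma^m\ge e^{-m/(H-1)}\ge\varepsilon^{1-\delta/4}>300\varepsilon$ for small $c$. Thus either of the components $e_1,e_2$ of a valid field determines all of $s$.

For the first statement, it remains to find in each case a component that depends on $\hat{\mathcal P}$ and $\theta$ but not on $s$.

- In (a), the $e_2$-component involves the true critic only at states of the third phase. There it does not depend on $s$.
- In (b), the $e_1$-component involves the true state distribution only at states of the second phase. There it does not depend on $s$.
- In (c), no component depends on $s$.

For the second statement, draw $s$ uniformly. An episode reveals at most one of its entries. After fewer than $N$ episodes, some entry is still uniform given the data. The learner therefore determines $s$ with probability at most $1/2$. ∎

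Combining Theorems 2 and 4 gives the exact exponent.

**Corollary 5.** *Consider the tasks with given $H$ and $B$ in which $d$ and $\ln(|\mathcal X||\mathcal A|)$ are at most $T^4$. Let $b^*$ be the worst-case model size needed for $(\varepsilon,r)$-validity of gradient (c). Let $n^*$ be the worst-case number of episodes needed to return an $(\varepsilon,r)$-valid field with probability $0.9$. If $\varepsilon,\ rB,\ 1/H\to0$ and $\ln(H/\varepsilon)=o(rB\sqrt T)$, then both $\ln b^*$ and $\ln n^*$ equal*

$$\big(\tfrac12+o(1)\big)\,rB\sqrt{H\ln(1/\varepsilon)}.$$

*Proof.* For fixed $\delta$, the remaining factors in Theorem 2 are $\exp(O(\ln(H/\varepsilon)))$, and the task of Theorem 4 is eventually admissible. Let $\delta\to0$. ∎

The conditions hold, for example, when $\varepsilon=1/H$ and $rB=H^{-1/4}$. We make three further observations.

First, Theorem 4 does not need the exponential to dominate polynomial factors. For small $\varepsilon$ and large $H$, it limits models of size polynomial in $T$ to a worst-case radius of $O(\ln T/(B\sqrt T))$. The argument for (a) also applies when the model's state distribution is frozen at the old policy, as in Proposition 7 of Abachi et al.

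Second, the same exponent governs the search for an $\varepsilon H$-optimal policy within the ball. For the upper bound, replace $Y_\theta$ in (4) by the truncated return and $G$ by $H$. For the lower bound, change the final reward to $\sigma$ and let exactly one entry $s_i$ be positive. Then $J(\theta_i)>\varepsilon H$, so an $\varepsilon H$-optimal policy must reach the index $i$ with probability above $1/2$. Such a policy identifies $i$. With $n$ episodes, a uniformly random $i$ can be identified with probability at most $(n+1)/N$.

Third, collecting data with the current policy alone is much less efficient. With $B=1$, replace the first phase by $m$ steps with one new feature $e_0$. Consider two kernels that set $\sigma=1$ and $\sigma=-1$, respectively, when these actions sum to at least $(1-\delta)rm$, and $\sigma=0$ otherwise. Under $\theta=re_0$ this event has probability at least $0.9$ for small $c$, so (10) applies. Under $\theta_0=0$ it has probability at most $e^{-(1-\delta)^2r^2m/2}$. On-policy data therefore needs $\exp((\frac12-O(\delta))r^2B^2T)$ episodes. Its radius grows at most like $\sqrt{\ln n}$, while that of (3) grows like $\ln n$.

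### 4.4 The Number of Refits

A planner follows one path, so validity on a whole ball might seem more than it needs. We show that refitting on balls is nevertheless nearly optimal.

A *$K$-round learner* chooses $n$ history-dependent policies in each round, based on the earlier rounds, and runs one episode of each. It may compute arbitrarily between rounds. Given a closed convex set $\Theta$, we call $\theta\in\Theta$ *$\varepsilon$-stationary* if

$$\langle\nabla J(\theta),\theta'-\theta\rangle\le\varepsilon G\,\|\theta'-\theta\|\qquad\text{for all }\theta'\in\Theta.$$

This bounds the slope in every feasible direction. It is stronger than the stationarity condition of Abachi et al. with tolerance $\varepsilon G$, and our lower bound concerns this stronger notion.

**Theorem 6.** *There are absolute constants $c,C>0$ such that the following holds for $\varepsilon\le c$.*

1. *If $n\ge(dH/\varepsilon)^C$, then for every task, kernel and $\Theta$, an $\varepsilon$-stationary point can be found with probability at least $0.9$ using*
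$$K\le1+\frac{C\sqrt{\ln(1/\varepsilon)}}{\varepsilon\ln n}\quad\text{rounds}.$$
2. *If $H\ge C\ln(n/\varepsilon)$, there is a task with two actions and $d\le1/\varepsilon$, and a cube $\Theta$, such that every learner with*
$$K\le\frac c{\varepsilon\ln(n/\varepsilon)}-1$$
*fails to return an $\varepsilon$-stationary point with probability at least $0.9$ on some kernel.*

*Proof.* **Upper bound.** Let $\varepsilon'=\varepsilon/9$ and $r=\ln n/(10B\sqrt{H\ln(1/\varepsilon')})$. The exponential factor in the last statement of Theorem 2 is then $\sqrt n$. For large $C$, one round therefore gives an $(\varepsilon',r)$-valid field with failure probability at most $\varepsilon^3$.

Run $\theta^+=\mathrm{Proj}_\Theta[\theta+\eta\hat g(\theta)]$ with $\eta=1/(2B^2H^2)$. Whenever a gradient is needed outside the current ball, refit on a ball centred at the current iterate. Stop and return $\theta^+$ once $\Delta=\theta^+-\theta$ satisfies $\|\Delta\|\le4\eta\varepsilon'G$.

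Suppose that all fits are valid. The projection satisfies $\langle\eta\hat g(\theta)-\Delta,\theta'-\theta^+\rangle\le0$ for all $\theta'\in\Theta$. By (2), at termination $\|\nabla J(\theta^+)-\hat g(\theta)\|\le5\varepsilon'G$. Together these show that $\theta^+$ is $9\varepsilon'$-stationary. At every earlier step, the same projection inequality with $\theta'=\theta$ gives

$$J(\theta^+)-J(\theta)\ge\frac{\|\Delta\|^2}{2\eta}-\varepsilon'G\|\Delta\|\ge\varepsilon'G\|\Delta\|.$$

Since $|J|\le H$, these steps are finite in number and have total length at most $2H/(\varepsilon'G)$. Consecutive centres are more than $r$ apart, so

$$K\le1+\frac{2H}{\varepsilon'Gr}=1+\frac{180\sqrt{\ln(9/\varepsilon)}}{\varepsilon\ln n}.$$

Cap the number of rounds at this value and take a union bound over the rounds.

**Lower bound.** We use a chain in which each block of coordinates unlocks the next, as in the lower bounds of Nemirovski (1994) and Carmon et al. (2020). Assume $B=1$. Let $k=\lceil8\ln(10(n+1)/\varepsilon)\rceil$, and take $q=\lfloor c_0/(\varepsilon k)\rfloor$ blocks of $k$ coordinates, where $c_0\le1$ is a small absolute constant. For small $c$, the assumption on $K$ implies $K\le q-1$.

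Let $L$ be the largest odd integer not exceeding $H/(2k)$. For large $C$, we have $L\ge\max\{36,H/(4k)\}$. Set $a=3/\sqrt L$ and $\Theta=[-a,a]^{qk}$. The kernel depends on a hidden vector $s\in\{\pm1\}^{qk}$.

An episode starts with a uniform index $j\in\{1,\dots,q\}$. For each coordinate $i$ of blocks $j-1$ and $j$, it presents the feature $e_i$ for $L$ steps and records the majority action. Let $F_j$ be the fraction of the majorities in block $j$ that agree with $s$. Block $0$ uses zero features, and $F_0=1$. The last transition leads to an absorbing state with reward one with probability $\mathbb I\{F_{j-1}\ge3/4\}F_j$, and otherwise to an absorbing state with reward zero. All earlier rewards are zero.

Let $\varphi(x)$ be the probability that the majority of $L$ independent signs with mean $\tanh x$ is positive. Then

$$J(\theta)=\frac{\gamma^{2kL}H}{qk}\sum_{j=1}^q\mathbb P_\theta(F_{j-1}\ge3/4)\sum_{i\in\text{block }j}\varphi(s_i\theta_i).\tag{11}$$

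Here $\gamma^{2kL}\ge1/4$, and every term is non-decreasing in every $s_i\theta_i$. Hoeffding's inequality gives $\varphi(a)\ge1-e^{-L\tanh^2(a)/2}\ge0.95$. For $|x|\le a$, differentiating the binomial tail gives

$$\varphi'(x)=\frac L{2^L}\binom{L-1}{(L-1)/2}(\cosh x)^{-(L+1)}\ge\frac{e^{-5}\sqrt L}{2\sqrt2}.$$

Call a block *solved* if $s_i\theta_i=a$ for at least $95\%$ of its coordinates. Suppose that $j$ is the first unsolved block. Then $\mathbb E_\theta[1-F_{j-1}]\le0.1$, so $\mathbb P_\theta(F_{j-1}\ge3/4)\ge0.6$. More than $k/20$ coordinates of block $j$ can still move towards $as_i$. By (11), moving them at equal speed gives a feasible direction with slope at least

$$\sqrt{\frac k{20}}\cdot\frac{0.6H}{4qk}\cdot\frac{e^{-5}\sqrt L}{2\sqrt2}\ge\frac{c_1G}{qk},$$

where $c_1>0$ is absolute. This exceeds $\varepsilon G$ if $c_0<c_1$. Hence all blocks are solved at every $\varepsilon$-stationary point.

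Now draw $s$ uniformly. Consider a modified experiment in which, during round $t$, every episode with index $j>t$ ends with reward zero. By induction, the data of its first $t$ rounds are independent of blocks $t+1,\dots,q$ of $s$. In round $t$, the polled actions of an episode with $j>t$ are therefore independent of block $j-1$. By Hoeffding's inequality, such an episode has $F_{j-1}\ge3/4$ with probability at most $e^{-k/8}$.

When run with the same randomness, the real and modified experiments agree unless this happens in some episode. Since $K\le q-1$, the output of the modified experiment is independent of block $q$, and solves it with probability at most $e^{-k/8}$. The real learner therefore succeeds with probability at most $(Kn+1)e^{-k/8}\le0.1$. ∎

For comparison, covering the path in the upper bound with the radius certified by Proposition 7 of Abachi et al. gives $O(H|\mathcal A|^2/\varepsilon^2)$ refits. At the same relative accuracy, Theorem 6 removes the dependence on the horizon and the number of actions, and essentially halves the exponent of $1/\varepsilon$.

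## 5 Discussion and Future Work

For log-linear policies, a policy-aware model can have size polynomial in $d$, $H$, $1/\varepsilon$ and $\ln(|\mathcal X||\mathcal A|)$ and still serve a ball of radius about $1/(B\sqrt H)$, up to logarithmic factors. Beyond that scale, its worst-case size and sample cost grow exponentially, at the rate given in Corollary 5.

Several questions remain.

- The upper bound on model size is for gradient (c). For (a) and (b) we prove only the lower bound.
- The exact constant requires $rB\to0$, and the construction that attains it has dimension $O(T^3)$. We have not determined the exponent for large radii or small dimension.
- The two parts of Theorem 6 differ by a factor $\sqrt{\ln(1/\varepsilon)}$.
- The behaviour policy and the estimate (4) are explicit, but the model class in Theorem 2 comes from an existence argument. It would be useful to find a trainable class of similar size.

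## Appendix A: Background Results

We use the following standard results. For the first two, see Boucheron et al. (2013).

**Azuma–Hoeffding inequality.** Suppose that each of $m$ martingale differences lies, given the past, in an interval of length $b$. Then their sum exceeds $x>0$ with probability at most $\exp(-2x^2/(mb^2))$. Hoeffding's inequality is the independent case.

**Bernstein's inequality.** Consider $n$ independent centred variables, each bounded by $b$ in absolute value and with variance at most $v$. Their average exceeds $x$ in absolute value with probability at most $2\exp(-nx^2/(2v+2bx/3))$.

**Nets.** A ball or sphere of radius $r$ in $\mathbb R^d$ has a $\zeta$-net with at most $(1+2r/\zeta)^d$ points. The norm of a vector is at most twice its largest inner product with a point of a $\frac12$-net of the unit sphere.

**Johnson–Lindenstrauss lemma** (Johnson and Lindenstrauss, 1984). Given $n\ge2$ vectors in the unit ball of a real Hilbert space and $\zeta\in(0,1)$, there is a linear map from their span into dimension $O(\zeta^{-2}\ln n)$ that changes all their inner products and squared norms by at most $\zeta$. This form follows from the usual one by polarization.
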